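# The Statistical Price of a Model in Regularized Wasserstein Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regularized Wasserstein estimator projects a distribution onto a convex model, for an entropic transport loss with a Kullback-Leibler penalty. We ask how much the choice of the model can amplify the noise in the data. For every convex model on $J$ points, we compute exactly the worst-case modulus of continuity of the estimator over all costs, and show that it gives the minimax rate. The estimator is nonexpansive in total variation if and only if the model is defined by bounds on individual probabilities. For a polytope, the amplification factor is the largest condition number of a binning of one of its faces. For a random mixture model with $K$ components, costs of range $R$ and entropic parameter $\varepsilon$, the minimax error from $n$ samples is
$$\min\{n^{-1/4},\ K^Jn^{-1/2},\ e^{R/(2\varepsilon)}n^{-1/2}\}$$
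up to factors polynomial in $J$ and $R/\varepsilon$. Without a model it is at most $\sqrt{J/n}$. Fitting one mixture weight can therefore be exponentially harder than fitting all $J$ probabilities.

## 1 Introduction

Optimal transport is often used as a loss to fit a model to data. Given samples from a distribution $\mu$ and a family $\mathcal M$ of candidates, one looks for the member of $\mathcal M$ to which $\mu$ is cheapest to transport. The consistency of these minimum Kantorovich estimators was studied by Bassetti et al. (2006), and their behaviour under misspecification by Bernton et al. (2019). Bigot et al. (2022) bound the excess transport cost of entropic versions for mixture weights.

Ballu, Berthet and Bach (2020) introduced the doubly regularized estimator
$$T(\mu)=\operatorname*{arg\,min}_{\nu\in\mathcal M}\ \mathrm{OT}_\varepsilon(\mu,\nu)+\eta\,\mathrm{KL}(\nu,\beta),\qquad \eta\ge\varepsilon>0, \tag{1}$$
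where $\mathcal M$ is any convex compact set of distributions on $J$ points. They give stochastic algorithms for the full simplex and for mixtures of $K\ll J$ known components. Their bound in relative entropy after $t$ steps is of order $(\log t)/t$, with a constant containing $e^{4R/\varepsilon}$, where $R$ is the range of the cost.

Later work has concentrated on problems without a model. Chizat (2023) proves a rate $n^{-1/2}$ in relative entropy for doubly regularized barycenters. Andrade et al. (2026) and Genans (2026) study sample complexity and stochastic optimization when the marginals are penalized by divergences. For unregularized transport with pointwise convex energies, Jacobs et al. (2022) prove that the solution map is an $L^1$ contraction.

In this work, we ask what the model itself does to the difficulty of estimating $T(\mu)$. One might expect a small model to help. We show that the answer depends on the position of $\mathcal M$ relative to the partitions of the support.

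- For every convex model, an explicit function of its normal cones gives the smallest perturbation of the data that can move the estimator between two given points. This determines the minimax rate (Theorem 5.1).
- For polytopes we obtain the optimal Lipschitz constant. Box constraints have constant at most 1, and every other convex model has constant at least 2 (Theorem 5.2). This gives the $L^1$ contraction principle a converse in the discrete entropic setting.
- For random mixtures with bounded costs, we find the minimax rate in all three of its regimes (Theorem 5.3). In particular, an exponential dependence on $R/\varepsilon$ in the parametric rate is unavoidable for mixtures, and we identify its exponent.

To our knowledge, no earlier result identifies the dependence of the error on the model, or gives a lower bound of this kind.

Several tools are classical. Deriving minimax rates from a modulus of continuity follows Donoho and Liu (1991). Our condition numbers are relatives of those of Hoffman (1952), Stewart (1989) and Todd (1990), and the reduction to basic solutions is standard in that literature. The second moment argument for random mixtures extends the one used for number partitioning by Karmarkar et al. (1986).

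## 2 Problem Description

**Definitions.** Let $\mu$ be a probability vector on a finite set $\mathcal X$, and let $C\in\mathbb R^{\mathcal X\times J}$ be a cost matrix. Its range is $\max C-\min C$. We set
$$\mathrm{OT}_\varepsilon(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\langle C,\pi\rangle+\varepsilon\,\mathrm{KL}(\pi,\mu\otimes\nu).$$
The prior $\beta$ is a positive probability vector. The model $\mathcal M$ is convex and compact, and its set $\mathcal M_+$ of positive vectors is nonempty. It has *floor* $m>0$ if $\nu_j\ge m$ for all $\nu\in\mathcal M$ and all $j$. Its normal cone at $\nu$ is
$$N(\nu)=\{h\in\mathbb R^J:\langle h,\nu'-\nu\rangle\le0\ \text{ for all }\nu'\in\mathcal M\}.$$

We write $\|v\|=\frac12|v|_1$ for the total variation norm, $|v|$ for the Euclidean norm, $v(A)=\sum_{j\in A}v_j$, and $\operatorname{osc}v=\max v-\min v$. The hyperplane of vectors with zero sum is $H$. On $H$ we have $|v|^2\le2\|v\|^2$. The *direction* of a convex set is the span of the differences of its points.

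**Learning problem.** We observe $n$ independent draws from $\mu$, with empirical measure $\mu_n$, and want to estimate $T(\mu)$. Everything except $\mu$ is known. The minimax risk is
$$\mathcal R_n(\mathcal M,R)=\sup_{\mathcal X,\ C\text{ of range}\le R}\ \inf_{\hat\nu}\ \sup_\mu\ \mathbb E\|\hat\nu-T(\mu)\|.$$
The modulus and the amplification factor of the model are
$$\omega(\delta)=\sup\{\|T(\mu)-T(\mu')\|:\ \mathcal X,\ C,\ \|\mu-\mu'\|<\delta\},\qquad L(\mathcal M)=\sup_{\delta>0}\frac{\omega(\delta)}{\delta}.$$
Thus $L(\mathcal M)$ is the best Lipschitz constant of $T$ that is valid for all costs. Subdividing the segment $[\mu,\mu']$ gives
$$\omega(a\delta)\le\lceil a\rceil\,\omega(\delta)\qquad(a>0). \tag{2}$$

Our lower bounds use Le Cam's two-point inequality (Tsybakov, 2009, Chapter 2) in the following form. If $n\chi^2(\mu',\mu)\le1/2$, the two sample laws are within $1/2$ in total variation. Every estimator then has risk at least $\|T(\mu)-T(\mu')\|/4$ at $\mu$ or at $\mu'$.

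*Remark 1.* The supremum over costs already occurs within one geometric problem. Let $y_1,\dots,y_J$ be affinely independent. Every vector of $\mathbb R^J$ equals $(|x-y_j|^2)_j$ for some $x$, up to an additive constant, and adding constants to the rows of $C$ does not change $T$. So all costs are obtained from the quadratic cost by varying the support of $\mu$.

**Binning interpretation.** For a partition $P$ of $\{1,\dots,J\}$ with blocks $B_a$, write $P\nu=(\nu(B_a))_a$. Problem (1) contains, as a limit, the recovery of $\nu$ from $P\nu$.

**Proposition 2.1 (Binning).** *Let $P$ be a partition and $h\in\mathbb R^J$. Suppose that each of $\nu,\nu'\in\mathcal M$ is the unique maximizer of $\langle h,\cdot\rangle$ among the points of $\mathcal M$ that share its image under $P$. Then $\omega(\delta)\ge\|\nu-\nu'\|$ for every $\delta>\|P\nu-P\nu'\|$.*

The propositions and lemmas are proved in the appendix.

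## 3 Dual formulations

We start from the optimality conditions, with the multiplier of the constraint made explicit.

**Proposition 3.1 (Optimality).** *Problem (1) has a unique solution. We have $\nu=T(\mu)$ if and only if $\nu\in\mathcal M_+$ and there is $\psi\in\mathbb R^J$ such that the Markov kernel $p_{ij}\propto\nu_je^{(\psi_j-C_{ij})/\varepsilon}$ satisfies*
$$\mu p=\nu,\qquad h:=-\psi-\eta\log(\nu/\beta)\in N(\nu).$$
*In that case $\operatorname{osc}\psi$ is at most the range of $C$.*

For two solutions with the same cost, the kernels differ by a tilt that is common to all rows:
$$p'_{ij}\propto p_{ij}e^{\varphi_j},\qquad \varepsilon\varphi=h-h'+(\eta-\varepsilon)\log(\nu/\nu'). \tag{3}$$
A tilt can only move mass towards larger values of $\varphi$. Any movement in the opposite direction must come from a change in the data.

To measure this, call $A$ an *upper set* of $g\in\mathbb R^J$ if $g_j\ge g_k$ for all $j\in A$ and $k\notin A$. For $v\in H$, with positive and negative parts $v_\pm$, define
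$$D(v,g)=\max_{A\text{ upper set of }g}v(A)=\max_{t\in\mathbb R}\big[v_+(\{g\ge t\})-v_-(\{g>t\})\big].$$
For $\nu,\nu'\in\mathcal M_+$, define
$$d_{\mathcal M}(\nu,\nu')=\min_{h\in N(\nu),\ h'\in N(\nu')}D(\nu-\nu',\,h-h').$$

**Proposition 3.2 (Stability).** *Let $C$ have range at most $R$. Let $\nu=T(\mu)$ have kernel $p$, and let $\nu'=T(\mu')$. Put $\delta=\|\mu p-\mu'p\|$, so that $\delta\le\|\mu-\mu'\|$. Then:*

1. $d_{\mathcal M}(\nu,\nu')\le\delta$.
2. $\mathrm{KL}(\nu,\nu')\le2R\delta/\eta$.
3. *If $\mathcal M$ has floor $m$, then* $\|\nu-\nu'\|\le2m^{-3/2}e^{R/(2\varepsilon)}\delta$.

The second bound adapts the strong convexity argument of Chizat (2023).

When $\mu'=\mu_n$, the vector $\mu_np$ is an average of independent vectors with mean $\nu$, whose $j$-th coordinate has variance at most $\nu_j$. Hence, whatever the size of $\mathcal X$,
$$\delta_n:=\|\mu p-\mu_np\|\quad\text{satisfies}\quad\mathbb E\,\delta_n\le\tfrac12\sqrt{J/n}. \tag{4}$$

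The first bound is sharp for every pair of points.

**Proposition 3.3 (Converse).** *Let $\nu,\nu'\in\mathcal M_+$ and $\delta>d_{\mathcal M}(\nu,\nu')$. There are $\mathcal X,C,\mu,\mu'$ with $T(\mu)=\nu$, $T(\mu')=\nu'$ and $\|\mu-\mu'\|<\delta$. If $\mathcal M$ has floor $m$, one can also require $\chi^2(\mu',\mu)\le2\delta^2/m$.*

## 4 Binning Methods

Let $V\neq\{0\}$ be a subspace of $H$. A partition $P$ *identifies* $V$ if $v\mapsto Pv$ is injective on $V$. We define the condition numbers
$$\Lambda_P(V)=\max_{v\in V\setminus\{0\}}\frac{\|v\|}{\|Pv\|},\qquad\Lambda(V)=\max_{P\text{ identifies }V}\Lambda_P(V),$$
and set $\Lambda(\{0\})=0$. Let $H_B$ be the space of vectors of $H$ supported on a set $B$.

**Proposition 4.1.** *The condition numbers have the following properties.*

1. *The maximum defining $\Lambda(V)$ is attained by a partition with $\dim V+1$ blocks. Such a partition maps $V$ bijectively onto the zero-sum vectors indexed by its blocks.*
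2. *If $v\in V$ and $g\in V^\perp$, then $\|v\|\le\Lambda(V)\,D(v,g)$.*
3. *If $V=H_B$ for some $B$, then $\Lambda(V)\le1$. Otherwise $\Lambda(V)\ge2$.*

**Simple case.** For the full simplex, the normal cone at a positive point consists of the constants. Every set is an upper set of a constant vector, so $d_{\mathcal M}(\nu,\nu')=\|\nu-\nu'\|$. By Proposition 3.2 and (4), the estimator $T(\mu_n)$ has risk at most $\frac12\sqrt{J/n}$ for every cost.

**Mixture models.** For the mixtures of two components, the direction is the line spanned by $v=\nu^1-\nu^2$. Partitions with two blocks suffice, so
$$\Lambda(\mathbb Rv)=\frac{\max_Av(A)}{\min\{v(A):v(A)>0\}}. \tag{5}$$
This is large as soon as one event has nearly, but not exactly, the same probability under the two components.

## 5 Results

### 5.1 Convergence bounds

The first theorem holds for every convex model.

**Theorem 5.1.** *For all $\eta\ge\varepsilon>0$ and all priors $\beta$,*
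$$\omega(\delta)=\sup\{\|\nu-\nu'\|:\ \nu,\nu'\in\mathcal M_+,\ d_{\mathcal M}(\nu,\nu')<\delta\}.$$
*In particular, $\omega$ depends only on $\mathcal M$. If $\mathcal M$ has floor $m$, then for every $n$,*
$$\frac{\sqrt m}{12}\,\omega(n^{-1/2})\le\mathcal R_n(\mathcal M,\infty)\le\Big(1+\frac{\sqrt J}2\Big)\,\omega(n^{-1/2}).$$
*The upper bound needs no floor, and is achieved by $T(\mu_n)$.*

The second theorem computes the amplification factor. A *box* is a model of the form $\{\nu:\sum_j\nu_j=1,\ \ell_j\le\nu_j\le u_j\}$.

**Theorem 5.2.**

1. *If $\mathcal M$ is a polytope and $V_F$ denotes the direction of a face $F$, then*
$$L(\mathcal M)=\max_F\Lambda(V_F),$$
*where $F=\mathcal M$ is included. Moreover, $\omega(\delta)=L(\mathcal M)\,\delta$ for all small $\delta$.*
2. *If $\mathcal M$ is a box, then $L(\mathcal M)\le1$. Every other convex model has $L(\mathcal M)\ge2$.*

The third theorem concerns typical mixtures and bounded costs. Let $g_1,\dots,g_K$ be independent standard Gaussian vectors of $H$, and set
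$$\nu^k=\frac{\mathbf 1}J+\frac{g_k}{J\log J},\qquad\mathcal M=\operatorname{conv}(\nu^1,\dots,\nu^K),\qquad\beta=\frac1K\sum_k\nu^k.$$
"With high probability" means with probability tending to one as $J\to\infty$. With high probability, $\mathcal M$ is a model with floor $1/(2J)$.

**Theorem 5.3.** *Fix $K\ge2$ and the ratio $\eta/\varepsilon\ge1$. Let $n,R,\varepsilon$ be deterministic functions of $J$ such that*
$$\Lambda_*:=\min\{n^{1/4},\ K^J,\ e^{R/(2\varepsilon)}\}\ge J^7.$$
*With high probability,*
$$J^{-8}\,\frac{\Lambda_*}{\sqrt n}\ \le\ \mathcal R_n(\mathcal M,R)\ \le\ J^3\sqrt{1+R/\eta}\ \frac{\Lambda_*}{\sqrt n}.$$
*The upper bound is achieved by $T(\mu_n)$. The lower bound holds with $|\mathcal X|=K$ and a cost that takes only the values $0$ and $R$.*

Its proof uses two lemmas. One turns a badly conditioned binning into a hard instance with bounded cost. The other shows that a random subspace has such binnings at any prescribed scale up to $K^J$.

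**Lemma 5.4.** *Let $\mathcal M$ have direction $V\ne\{0\}$ and floor $m$. Suppose that $\beta+v\in\mathcal M$ for all $v\in V$ with $\|v\|\le r$. Let $P$ identify $V$ with $\dim V+1$ blocks, and put $\Lambda=\Lambda_P(V)$. If $e^{R/\varepsilon}\ge24\eta\Lambda^2/(\varepsilon m^2)$, then for the cost $C_{aj}=R\,\mathbf 1\{j\notin B_a\}$ every estimator has worst-case risk at least*
$$\frac14\min\Big\{r,\ \frac{m\varepsilon}{2\eta\Lambda},\ \Lambda\sqrt{\frac m{72n}}\Big\}.$$

**Lemma 5.5.** *Fix $K\ge2$, and let $V$ be a uniformly random subspace of $H$ of dimension $K-1$. Let $\tau=\tau_J\in[JK^{-J},1/J]$ be deterministic. With high probability, $\Lambda(V)\le J^{5/2}K^J$, and some partition $P$ with $K$ blocks identifies $V$ and satisfies*
$$J^{-1/2}/\tau\le\Lambda_P(V)\le J^4/\tau.$$

*Proof of Theorem 5.1.* The formula for $\omega$ follows from Propositions 3.2(1) and 3.3.

Since $d_{\mathcal M}(T(\mu),T(\mu_n))\le\delta_n$, this formula and (2) give
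$$\|T(\mu_n)-T(\mu)\|\le(1+\sqrt n\,\delta_n)\,\omega(n^{-1/2}).$$
The upper bound follows from (4).

For the lower bound, take $\delta=\sqrt{m/(4n)}$. Proposition 3.3 and Le Cam's inequality give $\mathcal R_n\ge\omega(\delta)/4$. By (2), $\omega(n^{-1/2})\le3\omega(\delta)/\sqrt m$. ∎

*Proof of Theorem 5.2.* (1) Put $L=\max_F\Lambda(V_F)$. Let $h$ expose a face $F$, with $h=0$ if $F=\mathcal M$, and let $P$ identify $V_F$. Every point of $F$ satisfies the hypothesis of Proposition 2.1. Choosing $F$, $P$ and the direction of $\nu-\nu'$ to attain $L$ gives $\omega(\delta)\ge L\delta$ for all small $\delta$.

Conversely, suppose that $\nu=T(\mu)$ and $\nu'=T(\mu')$ lie in the relative interior of the same face $F$. Their normal cones lie in $V_F^\perp$, so Propositions 4.1(2) and 3.2(1) give $\|\nu-\nu'\|\le L\|\mu-\mu'\|$.

By Proposition 3.2(2), $T$ is continuous. Any segment of data is therefore covered by finitely many closed sets, one for each face, on each of which $T$ is $L$-Lipschitz. Start at the left end of the segment, choose a set that accumulates at the current point from the right, and jump to its last point. Repeating this uses each set at most once and reaches the right end. Summing over the jumps shows that $T$ is $L$-Lipschitz.

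(2) Every face of a box has a direction of the form $H_B$. Part (1) and Proposition 4.1(3) give $L(\mathcal M)\le1$.

Now suppose that $L(\mathcal M)<2$ and that $\mathcal M$ is not a point. Let $W$ be its direction. Proposition 2.1 with $h=0$ gives $\Lambda(W)\le L(\mathcal M)$, so $W=H_B$ for some $B$.

Let $\nu$ be a relative boundary point with a unique supporting hyperplane in the affine hull of $\mathcal M$. Let $h\in W$ be its outer normal, and put $V=W\cap h^\perp$. We claim that $\Lambda(V)\le L(\mathcal M)$, and we may assume $V\ne\{0\}$.

Let $P$ identify $V$ with $\dim V+1$ blocks. Then $W\cap\ker P$ is spanned by a vector $w$ with $\langle h,w\rangle>0$. The tangent cone at $\nu$ is a half-space, so the line $\nu+\mathbb Rw$ meets the relative interior of $\mathcal M$. Hence $P\nu$ is relatively interior to $P\mathcal M$. For small $v\in V$, the unique maximizer of $\langle h,\cdot\rangle$ above $P(\nu+v)$ has the form
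$$\nu+v-f(v)w,$$
where $f\ge0$ is convex and $f(0)=0$. Uniqueness of the supporting hyperplane gives $f(v)=o(\|v\|)$. Proposition 2.1 yields $\|v-f(v)w\|\le L(\mathcal M)\|Pv\|$. Letting $v\to0$ along a ray proves the claim.

By Proposition 4.1(3), it follows that $V=\{v\in H_B:v_j=0\}$ for some $j\in B$. A convex body is the intersection of its supporting half-spaces at the points where the supporting hyperplane is unique (Rockafellar, 1970, Theorem 18.8). Here each of these half-spaces bounds a single coordinate, and the coordinates outside $B$ are fixed. So $\mathcal M$ is a box. ∎

*Proof of Theorem 5.3.* We take $m=1/(2J)$ and $J$ large.

*Upper bound.* Each of the fewer than $2^K$ faces has a uniformly distributed direction of dimension at most $K-1$. By Lemma 5.5 and Theorem 5.2, $L(\mathcal M)\le J^{5/2}K^J$ with high probability. Theorem 5.1 gives $\|\nu-\nu'\|\le L(\mathcal M)\,d_{\mathcal M}(\nu,\nu')$ on $\mathcal M_+$. Proposition 3.2 and Pinsker's inequality then give
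$$\|T(\mu_n)-T(\mu)\|\le\min\Big\{\sqrt{R\delta_n/\eta},\ \ J^{5/2}K^J\delta_n,\ \ 2(2J)^{3/2}e^{R/(2\varepsilon)}\delta_n\Big\}.$$
We conclude by (4).

*Lower bound.* With high probability, $|\sum_kc_kg_k|\ge\sqrt J\,|c|/2$ for all $c\in\mathbb R^K$. If $v=\sum_kc_k\nu^k$ with $\sum_kc_k=0$ and $\|v\|\le1/J$, it follows that $|c|\le4\log J/\sqrt J\le1/K$. Thus $\beta+v\in\mathcal M$, and we can take $r=1/J$ in Lemma 5.4.

Lemma 5.5 with $\tau=J^6/\Lambda_*$ provides a partition with
$$J^{-13/2}\Lambda_*\le\Lambda\le J^{-2}\Lambda_*.$$
Since $\Lambda_*^2\le e^{R/\varepsilon}$, the hypothesis of Lemma 5.4 holds for large $J$. Since $\Lambda_*/\sqrt n\le1/\Lambda_*\le J^{-7}$, the first two terms of its minimum are at least $\Lambda_*/\sqrt n$. The third is at least $J^{-7}\Lambda_*/(12\sqrt n)$. ∎

*Remark 2.* By Pinsker's inequality, the lower bound also applies in relative entropy. Suppose that some procedure satisfies $\mathbb E\,\mathrm{KL}(T(\mu),\hat\nu)\le A/n$ for all $n$, all $\mu$ and all costs of range $R$, on the mixtures of Theorem 5.3. Then
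$$A\ge J^{-16}\min\{K^{2J},e^{R/\varepsilon}\}.$$
This covers any stochastic gradient method for (1) that draws one sample of $\mu$ per step.

### 5.2 Examples

**Monotone distributions.** Let $J=3k+1$ and $\mathcal M=\{\nu_1\ge\dots\ge\nu_J\ge1/(2J)\}$. Consider the face on which $\nu$ is constant on each of the first $k$ consecutive triples. A vector $v$ in its direction has values $x_1,\dots,x_k$ on the triples and a last coordinate $z$.

Bin the coordinates so that
$$Pv=(x_1,\ 2x_1+x_2,\ \dots,\ 2x_{k-1}+x_k,\ 2x_k+z).$$
This map is injective. For $x_i=(-2)^{i-1}$ we get $Pv=(1,0,\dots,0,-1)$ and $\|v\|\ge2^k$. So $L(\mathcal M)\ge2^{(J-1)/3}$. By Theorems 5.1 and 5.2, the minimax risk for large $n$ is at least $2^{(J-1)/3}/(12\sqrt{2Jn})$.

**Submodular constraints.** Suppose that all edges of the polytope $\mathcal M$ are parallel to vectors $e_j-e_k$, as for base polytopes of submodular functions. The direction of each face is then a sum of spaces $H_{S_i}$ over at most $J/2$ disjoint sets $S_i$.

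For a partition as in Proposition 4.1(1), join two blocks whenever they meet a common $S_i$. This graph is connected, and a shortest path uses each $S_i$ at most once. The preimage of each $e_a-e_b$ therefore has norm at most $J/2$. These vectors are the extreme points of the unit ball of zero-sum vectors, so $L(\mathcal M)\le J/2$.

**Balls.** Let $J\ge3$, and let $\mathcal M$ be a Euclidean ball of radius $\rho$ in the open simplex. For normals $h,h'\in H$ at $\nu,\nu'$, put $g=h-h'$ and $v=\nu-\nu'$. Then
$$\frac{|g|\,|v|^2}{2\rho}\le\langle g,v\rangle=\int v(\{g>t\})\,dt\le2|g|\,D(v,g).$$
If $g=0$, then $D(v,g)=\|v\|$. Hence $\omega(\delta)=O(\sqrt\delta)$.

For the reverse bound, apply Proposition 2.1 with $P=\{\{1\},\{2,\dots,J\}\}$ and $h=e_2-e_3$, near the point of the ball where $\nu_1$ is largest. Thus $\mathcal R_n(\mathcal M,\infty)\asymp n^{-1/4}$, even for fixed $\varepsilon$ and $\eta$.

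**A model with no uniform rate.** Let $J=4$, and write
$$\nu=\tfrac14\mathbf 1+\Big(x,\ y,\ z-\tfrac{x+y}2,\ -z-\tfrac{x+y}2\Big).$$
With $a=1/20$, let $\mathcal M$ be the convex hull of the circle $\{x^2+y^2=a^2,\ z=0\}$ and the point $(a,0,a)$. Merge the last two coordinates into one bin, and take $h=e_3-e_4$.

The maximizer above $(a,0)$ has $z=a$. Above every other point of the circle it has $z=0$. So $\omega(\delta)\ge a$ for all $\delta>0$, and $\mathcal R_n(\mathcal M,\infty)$ does not tend to zero.

## 6 Conclusion

The worst-case sensitivity of a regularized Wasserstein estimator is determined by the model alone, and for polytopes it is the sensitivity of recovering a distribution from binned data. Boxes are the only convex models that never amplify noise. Random mixtures and the monotone model can amplify it exponentially.

These are worst-case statements over the cost, and a given low-dimensional geometry may behave better. We have not optimized the polynomial factors in Theorem 5.3. The upper bounds use $\eta\ge\varepsilon$, and we leave the range $\eta<\varepsilon$ open.

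## References

- F. Andrade, G. Peyré and C. Poon. Sample complexity of unbalanced entropic OT. arXiv:2606.24987, 2026.
- M. Ballu, Q. Berthet and F. Bach. Stochastic optimization for regularized Wasserstein estimators. arXiv:2002.08695, 2020.
- F. Bassetti, A. Bodini and E. Regazzini. On minimum Kantorovich distance estimators. *Statistics & Probability Letters*, 2006.
- E. Bernton, P. Jacob, M. Gerber and C. Robert. On parameter estimation with the Wasserstein distance. *Information and Inference*, 2019.
- J. Bigot, P. Freulon, B. Hejblum and A. Leclaire. On the potential benefits of entropic regularization for smoothing Wasserstein estimators. Preprint, 2022.
- L. Chizat. Doubly regularized entropic Wasserstein barycenters. arXiv:2303.11844, 2023.
- D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.
- F. Genans. Fast and large-scale unbalanced optimal transport via its semi-dual and adaptive gradient methods. arXiv:2602.10697, 2026.
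- A. Genevay, M. Cuturi, G. Peyré and F. Bach. Stochastic optimization for large-scale optimal transport. *NeurIPS*, 2016.
- A. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 1952.
- M. Jacobs, I. Kim and J. Tong. The $L^1$-contraction principle in optimal transport. *Annali della Scuola Normale Superiore di Pisa*, 2022.
- N. Karmarkar, R. Karp, G. Lueker and A. Odlyzko. Probabilistic analysis of optimum partitioning. *Journal of Applied Probability*, 1986.
- R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra and its Applications*, 1989.
- M. Todd. A Dantzig-Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Operations Research*, 1990.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

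## A Proofs of technical results

**Proof of Proposition 2.1.** Let $\mathcal X$ index the blocks, and take $C_{aj}=t^2\mathbf 1\{j\notin B_a\}-th_j$. The two entropy terms in (1) are bounded uniformly in $t$. For the data $P\nu$, the objective at $\xi\in\mathcal M$ is therefore
$$t^2\|P\xi-P\nu\|-t\langle h,\xi\rangle+O(1).$$
Comparing its minimizer $\xi_t$ with $\nu$ gives $\|P\xi_t-P\nu\|=O(1/t)$ and $\langle h,\xi_t\rangle\ge\langle h,\nu\rangle-O(1/t)$. By compactness and uniqueness, $T(P\nu)\to\nu$ as $t\to\infty$. For the same costs, $T(P\nu')\to\nu'$. ∎

**Proof of Proposition 3.1.** We use the semi-dual formula (Genevay et al., 2016)
$$\mathrm{OT}_\varepsilon(\mu,\nu)=\max_\psi\ \langle\psi,\nu\rangle-\varepsilon\sum_i\mu_i\log\sum_j\nu_je^{(\psi_j-C_{ij})/\varepsilon}.$$
It shows that $\mathrm{OT}_\varepsilon(\mu,\cdot)$ is convex and lower semicontinuous. Since the penalty is strictly convex, (1) has a unique minimizer. The minimizer is positive, because at a point with a zero coordinate the penalty has slope $-\infty$ towards any point of $\mathcal M_+$.

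For positive $\nu$, the maximizer $\psi$ is unique up to constants and is characterized by $\mu p=\nu$. It is the gradient of $\mathrm{OT}_\varepsilon(\mu,\cdot)$ along the simplex. So the stated condition is the first-order condition for (1).

Finally, $\mu p=\nu$ reads $e^{-\psi_j/\varepsilon}=\sum_i\mu_ie^{-C_{ij}/\varepsilon}/Z_i$, where the $Z_i$ are the row normalizers. This bounds $\operatorname{osc}\psi$. ∎

**Proof of Proposition 3.2.** Put $v=\nu-\nu'$ and $\tilde\nu=\mu'p$, and let $\varphi$ be as in (3).

(1) If $A$ is an upper set of $\varphi$, the tilt does not decrease the probability of $A$ in any row. So $\nu'(A)\ge\tilde\nu(A)$, and $v(A)\le\delta$. Thus $D(v,\varepsilon\varphi)\le\delta$.

Since $\eta\ge\varepsilon$, we have $\varepsilon\varphi_j\ge(h-h')_j$ where $v_j>0$, and the reverse inequality where $v_j<0$. The second expression for $D$ then gives $D(v,h-h')\le D(v,\varepsilon\varphi)$.

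(2) Joint convexity of relative entropy and Pinsker's inequality give
$$E:=\langle\varphi,\nu'-\tilde\nu\rangle=\sum_i\mu'_i\big[\mathrm{KL}(p'_i,p_i)+\mathrm{KL}(p_i,p'_i)\big]\ge\Big\langle\log\frac{\nu'}{\tilde\nu},\nu'-\tilde\nu\Big\rangle\ge4\|\nu'-\tilde\nu\|^2. \tag{6}$$
We have $\langle h-h',v\rangle\ge0$ and $\psi'-\psi=\varepsilon\varphi-\varepsilon\log(\nu'/\nu)$. Therefore
$$\begin{aligned}\eta\,[\mathrm{KL}(\nu,\nu')+\mathrm{KL}(\nu',\nu)]&\le\langle\psi'-\psi,\nu-\tilde\nu\rangle-\langle\psi'-\psi,\nu'-\tilde\nu\rangle\\&\le2R\delta+\varepsilon\langle\log(\tilde\nu/\nu),\nu'-\tilde\nu\rangle.\end{aligned}$$
The last inner product equals $\mathrm{KL}(\nu',\nu)-\mathrm{KL}(\nu',\tilde\nu)-\mathrm{KL}(\tilde\nu,\nu)$. As $\varepsilon\le\eta$, the claim follows.

(3) Put $\kappa=e^{R/\varepsilon}$ and $s=\operatorname{osc}\varphi$. The claim is immediate if $s=0$ or $\delta>m/2$, so assume otherwise. By (3), $\langle\varphi,v\rangle\ge0$. Hence $E\le\langle\varphi,\nu-\tilde\nu\rangle\le s\delta$.

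Let $p^t$ be the tilt of $p$ by $t\varphi$. Then
$$E=\int_0^1\sum_i\mu'_i\operatorname{Var}_{p^t_i}(\varphi)\,dt.$$
Choose a nonempty proper upper set $A$ across whose boundary $\varphi$ drops by at least $s/J$. With $a_i=p^t_i(A)$, the variance in row $i$ is at least $(s/J)^2a_i(1-a_i)$.

The form of the kernel gives $p^t_{ij}p^t_{kl}\le\kappa^2p^t_{il}p^t_{kj}$. Summing over $j\in A$ and $l\notin A$ gives $a_i(1-a_k)\le\kappa^2(1-a_i)a_k$, and so
$$a_i(1-a_k)\le\kappa\sqrt{a_i(1-a_i)}\sqrt{a_k(1-a_k)}.$$
Average over $i$ and $k$ drawn independently from $\mu'$, and put $\bar a=\sum_i\mu'_ia_i$. By Jensen's inequality,
$$\bar a(1-\bar a)\le\kappa\sum_i\mu'_ia_i(1-a_i).$$

As $t$ increases, $\bar a$ increases from $\tilde\nu(A)\ge m/2$ to $\nu'(A)\le1-m$. So $\bar a(1-\bar a)\ge m/4$, and $E\ge ms^2/(4\kappa J^2)$. Together with $E\le s\delta$, this gives $E\le4\kappa J^2\delta^2/m$. By (6), $\|v\|\le(1+J\sqrt{\kappa/m})\,\delta$. We conclude with $J\le1/m$. ∎

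**A flow decomposition.** The next two proofs use the following fact. Given $v\in H$ and $g\in\mathbb R^J$, send a maximum flow $\gamma$ from the supplies $v_+$ to the demands $v_-$, along the arcs $j\to k$ with $g_k>g_j$. By the max-flow min-cut theorem, the unsent supply is
$$\max_t\,[v_+(\{g\ge t\})-v_-(\{g>t\})].$$
Hence
$$v=r+\sum_{g_k>g_j}\gamma_{jk}(e_j-e_k),\qquad\gamma\ge0,\qquad\|r\|=D(v,g), \tag{7}$$
with $\sum_k\gamma_{jk}\le(v_+)_j$ and $\sum_j\gamma_{jk}\le(v_-)_k$.

**Proof of Proposition 3.3.** Let $h,h'$ attain $d_{\mathcal M}(\nu,\nu')$, and apply (7) to $v=\nu-\nu'$ and $g=h-h'$. Let $\mathcal X$ consist of the pairs $(j,k)$ with $j=k$ or $g_k>g_j$.

For $\lambda>0$, define row $(j,k)$ of a positive kernel $p$ by normalizing the following weights:

- weight $1$ at $j$;
- weight $e^{-\lambda(g_k-g_j)/(2\varepsilon)}$ at $k$, if $k\ne j$;
- weight $e^{-\lambda^2}$ elsewhere.

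Put $\psi=-\lambda h-\eta\log(\nu/\beta)$ and $C_{il}=\psi_l+\varepsilon\log(\nu_l/p_{il})$. For this cost, $p$ is the kernel of Proposition 3.1 associated with $\nu$ and the normal $\lambda h$. Let $p'$ be the kernel associated with $\nu'$ and $\lambda h'$. By (3), it is the tilt of $p$ by $\lambda g/\varepsilon+O(1)$. As $\lambda\to\infty$, row $(j,k)$ of $p$ tends to $e_j$, and the same row of $p'$ tends to $e_k$.

Set $\mu_{(j,k)}=\mu'_{(j,k)}=\gamma_{jk}$ for $j\ne k$. Determine the diagonal weights from the linear systems $\mu p=\nu$ and $\mu'p'=\nu'$, whose matrices tend to the identity. Then
$$\mu_{(j,j)}\to\nu_j-\sum_k\gamma_{jk},\qquad\mu'_{(j,j)}\to\nu'_j-\sum_k\gamma_{kj}.$$
Both limits are at least $\min(\nu_j,\nu'_j)>0$, and their difference is $r_j$.

For large $\lambda$, the vectors $\mu,\mu'$ are therefore nonnegative. They have mass one because $p$ and $p'$ are Markov kernels. Proposition 3.1 gives $T(\mu)=\nu$ and $T(\mu')=\nu'$. Finally, $\|\mu-\mu'\|\to\|r\|<\delta$, and with a floor, $\lim\chi^2(\mu',\mu)\le|r|^2/m<2\delta^2/m$. ∎

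**Proof of Proposition 4.1.** (1) The partition into singletons identifies $V$. Suppose that $P$ identifies $V$ and has more than $\dim V+1$ blocks. Then some $e_a-e_b$ lies outside $PV$. Merging the blocks $a$ and $b$ preserves injectivity and does not increase any $\|Pv\|$. We repeat this until $\dim V+1$ blocks remain.

(2) Take $r$ and $\gamma$ from (7). Consider all nonnegative flows $\gamma'$ on the same arcs such that
$$v'=r+\sum\gamma'_{jk}(e_j-e_k)\in V.$$
Pairing with $g\in V^\perp$ gives $\sum\gamma'_{jk}(g_k-g_j)=\langle g,r\rangle$. These flows therefore form a bounded polyhedron, and $\gamma$ is a convex combination of its vertices.

At a vertex, the vectors $e_j-e_k$ with $\gamma'_{jk}>0$ are linearly independent modulo $V$. They span $\ker P$, where $P$ is the partition into connected components of the support of $\gamma'$. So $P$ identifies $V$. Since $Pv'=Pr$, we get $\|v'\|\le\Lambda(V)\|r\|$. By convexity, the same bound holds for $v$.

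(3) A partition that identifies $H_B$ separates the points of $B$, so it preserves the norm on $H_B$.

Conversely, let $V\ne\{0\}$ satisfy $\Lambda(V)<2$, and take $P$ as in (1). Let $v\in V$ satisfy $Pv=e_a-e_b$. After merging the blocks $a$ and $b$, the kernel of the partition in $V$ is $\mathbb Rv$. Now split off, as a singleton, an index $j$ with the smallest nonzero $|v_j|$. The resulting partition $P'$ identifies $V$, and $\|P'v\|=|v_j|$.

If $v$ had three nonzero entries, two would share a sign, and we would get $\|v\|\ge2|v_j|$. So $v$ is a multiple of some $e_j-e_k$. These vectors $v$ span $V$. Hence $V$ is a sum of spaces $H_{S_i}$ over disjoint sets of size at least two.

Suppose that there are two such sets, containing $\{1,2\}$ and $\{3,4\}$, say. The partition that merges only $2$ and $3$ identifies $V$, and it halves the norm of $e_1-e_2+e_3-e_4$. This contradicts $\Lambda(V)<2$. ∎

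**Proof of Lemma 5.4.** Put $\kappa=e^{R/\varepsilon}$. Choose $v\in V$ with $\|v\|=1$ and $\|Pv\|=1/\Lambda$. For $0\le t\le\min\{r,\ m\varepsilon/(2\eta\Lambda)\}$, let $\nu^t=\beta+tv\in\mathcal M$. We construct data $\mu^t$ with $T(\mu^t)=\nu^t$. Dots denote derivatives in $t$.

By Proposition 4.1(1), there is a vector $\psi^t$, constant on the blocks and unique once we require it to vanish on the first block, such that
$$\psi^t+\eta\log(\nu^t/\beta)\in V^\perp.$$
Test this relation against the vector $w\in V$ with $Pw=e_a-e_b$, which has $|w|_1\le2\Lambda$. We obtain $\operatorname{osc}\dot\psi^t\le2\eta\Lambda/m$. Since $\psi^0=0$, it follows that $\operatorname{osc}\psi^t\le\varepsilon$.

Let $p^t$ be the kernel associated with $\nu^t$ and $\psi^t$, and put $Q^t_{ab}=p^t_a(B_b)$. Then
$$Q^t_{ab}\propto(P\nu^t)_b\,e^{\psi^t_b/\varepsilon}\,\kappa^{-\mathbf 1\{a\ne b\}}.$$
Each row of $Q^t$ has off-diagonal mass at most $3/(m\kappa)\le m/8$. As an operator on row vectors with the $\ell^1$ norm, $Q^t$ is thus within $m/4$ of the identity, and its inverse has norm at most $2$.

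Consequently $\mu^t=(P\nu^t)(Q^t)^{-1}$ is a probability vector with entries at least $m/2$. Within each block, every row of $p^t$ is proportional to $\nu^t$, so $\mu^tp^t=\nu^t$. Since $V^\perp\subset N(\nu^t)$, Proposition 3.1 gives $T(\mu^t)=\nu^t$.

The logarithmic derivative of the weights that define $Q^t$ is $u_b=(Pv)_b/(P\nu^t)_b+\dot\psi^t_b/\varepsilon$. It satisfies $\operatorname{osc}u\le4\eta\Lambda/(\varepsilon m)$. Row $a$ of $\dot Q^t$ therefore has $\ell^1$ norm at most
$$2\sum_bQ^t_{ab}|u_b-u_a|\le\frac{24\eta\Lambda}{\varepsilon m^2\kappa}\le\frac1\Lambda.$$
From $\dot\mu^t=(Pv-\mu^t\dot Q^t)(Q^t)^{-1}$ we get $\|\dot\mu^t\|\le3/\Lambda$. Hence
$$\chi^2(\mu^t,\mu^0)\le\frac{36t^2}{m\Lambda^2}.$$
If also $t\le\Lambda\sqrt{m/(72n)}$, Le Cam's inequality gives a risk of at least $t/4$. ∎

**Proof of Lemma 5.5.** Put $k=K-1$. Write $V$ as the range of $G=(g_1,\dots,g_k)$, whose columns are independent standard Gaussian vectors of $H$. With high probability, $|c|\le|Gc|\le J|c|$ for all $c\in\mathbb R^k$.

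For a partition $P$ with $K$ blocks, let $E_P\subset H$ be the $k$-dimensional space of vectors that are constant on the blocks. Let $\Pi_P$ be the orthogonal projection onto $E_P$, and let $s_P$ be the least singular value of $\Pi_PG$. Since $|Pv|_1=|\Pi_Pv|_1$ for $v\in H$, on the event above we have
$$J^{-1/2}/s_P\le\Lambda_P(V)\le J^{3/2}/s_P. \tag{8}$$

*Upper bound.* In an orthonormal basis of $E_P$, the matrix $\Pi_PG$ is a standard Gaussian $k\times k$ matrix. Its least singular value is at least $k^{-1/2}$ times the smallest distance from a column to the span of the others. Each such distance is the absolute value of a standard Gaussian, so $\mathbb P(s_P\le x)\le k^{3/2}x$. Take $x=K^{-J}/J$ and a union bound over the at most $K^J$ partitions. With (8) and Proposition 4.1(1), this gives $\Lambda(V)\le J^{5/2}K^J$.

*Good partitions.* Let $\phi_P$ be a unit vector of $E_P$ orthogonal to $g_1,\dots,g_{k-1}$. Up to sign, it is almost surely unique, and uniform on the sphere of $E_P$. Call $P$ *good* if:

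- the values of $\phi_P$ on distinct blocks differ by at least $1/J$;
- $|\Pi_P\sum_{i<k}c_ig_i|\ge|c|/J$ for all $c\in\mathbb R^{k-1}$.

The difference of two block values is the inner product of $\phi_P$ with $\mathbf 1_{B_a}/|B_a|-\mathbf 1_{B_b}/|B_b|$. This vector lies in $E_P$ and has norm at least $2/\sqrt J$. The second condition concerns a Gaussian matrix of fixed size. So each $P$ is good with probability $1-o(1)$, uniformly in $P$.

There are $(1+o(1))K^J/K!$ partitions with $K$ blocks. By Markov's inequality, the number $N$ of good ones is at least $K^J/(2K!)$ with high probability. We condition on $g_1,\dots,g_{k-1}$ for which this holds.

*Correlations.* The variables $Z_P=\langle\phi_P,g_k\rangle$ are standard Gaussians, with correlations $\rho_{PP'}=\langle\phi_P,\phi_{P'}\rangle$. We need two bounds on these correlations.

First, let $P\ne P'$ be good. They have the same number of blocks, so some two indices lie in one block of $P'$ and in different blocks of $P$. Therefore
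$$\sqrt{1-\rho_{PP'}^2}=\operatorname{dist}(\phi_P,\mathbb R\phi_{P'})\ge\frac1{2J}.$$

Second, fix $P$, and assign the indices independently and uniformly to $K$ classes $B'_a$. Each $\phi_P(B'_a)$ has mean zero. By Hoeffding's inequality, outside an event of probability at most $e^{-\sqrt J}$ for large $J$, all classes satisfy $|B'_a|\ge J/(2K)$ and $|\phi_P(B'_a)|\le J^{1/4}$. For the resulting partition $P'$,
$$\rho_{PP'}^2\le|\Pi_{P'}\phi_P|^2=\sum_a\frac{\phi_P(B'_a)^2}{|B'_a|}\le\frac{2K^2}{\sqrt J}.$$
So for each $P$, at most $K^Je^{-\sqrt J}$ partitions $P'$ violate this bound.

*Second moment.* Let $X$ count the good partitions with $|Z_P|\in[\tau/2,\tau]$. Then $\mathbb EX=(1+o(1))N\tau/\sqrt{2\pi}$, which tends to infinity. The density of $(Z_P,Z_{P'})$ is at most $1/(2\pi\sqrt{1-\rho_{PP'}^2})$. The two bounds above give
$$\mathbb EX^2\le\mathbb EX+\frac{N\tau^2}{2\pi}\Big[(1+o(1))N+2JK^Je^{-\sqrt J}\Big]=(1+o(1))(\mathbb EX)^2.$$
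By Chebyshev's inequality, $X>0$ with high probability.

*Conclusion.* Take a partition $P$ counted by $X$. The vectors $\Pi_Pg_i$ with $i<k$ span $E_P\cap\phi_P^\perp$. So some $c$ with $c_k=1$ satisfies $\Pi_PGc=Z_P\phi_P$, and $s_P\le|Z_P|\le\tau$.

Conversely, let $c$ be a unit vector and put $y=|\Pi_PGc|$. Then $|c_k|\le y/|Z_P|$. Since $P$ is good and $|g_k|\le J$, we also have
$$|(c_1,\dots,c_{k-1})|\le J(y+J|c_k|).$$
Hence $1\le3J^2y/|Z_P|$, and $s_P\ge\tau/(6J^2)$. In particular $P$ identifies $V$, and (8) gives the stated bounds for large $J$. ∎
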